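# Asymptotically sharp limits on the acceleration of the swapping algorithm by projection, with applications to Ising models and non-reversible tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection sampler of Choi, Wang and Wolfer redraws the hottest coordinate of the $d$-temperature swapping algorithm from its stationary law before each step. This paper bounds the resulting gain on finite state spaces. Let $a_j$ be $1-1/d$ times the spectral gap of the chain used at level $j$. For the continuized chains, projection divides the asymptotic variance of any function of the target coordinate by at most $\coth^2(\sum_{j\ge2}\operatorname{arsinh}\sqrt{a_j})$. Conversely, every strictly decreasing sequence of gaps in $(0,1]$ is approached by Metropolis examples whose limiting gain is at least $\coth^2(\sum_{j\ge1}\sqrt{a_j})$. Similar bounds hold for the relaxation time when the swapping chain relaxes more slowly than its hottest levels. For the zero-field Curie–Weiss and grid Ising models on $N$ spins at any fixed positive temperature, with single-site Metropolis moves and $d=N$ equally spaced inverse temperatures starting from zero, both gains are $1+O(e^{-c\sqrt N})$ and the gain in $L^2$ mixing time is $O(\log N)$. Gains of order $N^2$ in relaxation time and $N^2/\log N$ in mixing time had been asserted. We also prove a variance bound for non-reversible parallel tempering.

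**Keywords.** Markov chain Monte Carlo, swapping algorithm, projection chain, spectral gap, asymptotic variance, Ising model

**MSC codes.** 60J10, 60J22, 65C40, 82B20

## 1. Introduction

Consider positive probability masses $\pi_1,\dots,\pi_d$ on a finite set $\mathcal X$, where $d,|\mathcal X|\ge2$, and let $M_j$ be an irreducible $\pi_j$-reversible transition matrix. We let $M_j$ act on the $j$th coordinate, or *level*, of $x=(x^1,\dots,x^d)\in\mathcal X^d$. For $2\le j\le d$, let $S_j$ be the Metropolis move for $\pi_{sw}:=\otimes_{i=1}^d\pi_i$ that proposes to exchange $x^{j-1}$ and $x^j$. The swapping algorithm, or parallel tempering, has transition matrix

$$
P_{sw}:=\frac1{2d}\sum_{j=1}^dM_j+\frac1{2(d-1)}\sum_{j=2}^dS_j .
$$

Its target is $\pi_d$. In the *Metropolis setting*, $\pi_j\propto e^{-\beta_j\mathcal H}$ with $0=\beta_1<\dots<\beta_d$, and the $M_j$ are Metropolis chains with a common symmetric proposal $P_0$.

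Given a $\pi_{sw}$-stationary $P$, its leave-$\{1\}$-out projection acts on $x^{(-1)}=(x^2,\dots,x^d)$ by

$$
P^{(-1)}(x^{(-1)},y^{(-1)}):=\sum_{x^1,y^1}\pi_1(x^1)P(x,y).
$$

Choi, Wang and Wolfer [3] propose to run $P_{sw}^{(-1)}$ in place of $P_{sw}$. How much can this gain?

To make the question precise, let $P$ be irreducible and $\pi$-reversible, and write $\mathcal D_P(f):=\langle f,(I-P)f\rangle_\pi$. The spectral gap, the log-Sobolev constant, and the asymptotic variance of a centered function $\varphi$ under the continuized chain are

$$
\gamma(P):=\inf_f\frac{\mathcal D_P(f)}{\operatorname{Var}_\pi(f)},\qquad
\alpha(P):=\inf_f\frac{\mathcal D_P(f)}{\operatorname{Ent}_\pi(f^2)},\qquad
v(P,\varphi):=2\langle\varphi,(I-P)^{-1}\varphi\rangle_\pi .
$$

We study the speedups

$$
R_{gap}:=\frac{\gamma(P_{sw}^{(-1)})}{\gamma(P_{sw})},\qquad
R_{LS}:=\frac{\alpha(P_{sw}^{(-1)})}{\alpha(P_{sw})},\qquad
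R_{var}:=\max_{\varphi}\frac{v(P_{sw},\varphi)}{v(P_{sw}^{(-1)},\varphi)},
$$

where $\varphi$ ranges over the nonzero centered functions of $x^d$. All three are at least one by the contraction principle [1, 3]. Throughout, we measure time so that each swap is proposed at rate one, and accordingly put

$$
\kappa:=1-1/d,\qquad a_j:=\kappa\,\gamma(M_j),\qquad \lambda:=2(d-1)\gamma(P_{sw}).
$$

The main results, Theorems 2.4 and 3.1, show that the largest possible speedup is governed by $\sigma:=\sum_{j=1}^d\sqrt{a_j}$. We always have

$$
R_{var}\le\coth^2\Big(\sum_{j=2}^d\operatorname{arsinh}\sqrt{a_j}\Big)
\qquad\text{and}\qquad R_{var}\le\coth^2(\sigma/3).
\tag{1.1}
$$

On the other hand, every strictly decreasing sequence of gaps in $(0,1]$ is approached by examples in the Metropolis setting with $\liminf R_{var}\ge\coth^2\sigma$. For such gaps the first sum in (1.1) is $(1+o(1))\sigma$ as soon as $a_1\to0$ and $\sqrt{a_1}=o(\sigma)$. For $R_{gap}$ there are similar bounds, which involve an initial run of levels with $a_j>\lambda$. In particular, the possible gain decreases as temperatures are added.

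The closest earlier comparison is the decomposition theorem of Jerrum, Son, Tetali and Vigoda [8]. When $P_0$ is the simple random walk on $\{0,1\}^N$, it gives $R_{gap}=O(dN)$. In [3, Section 3] a gain of *at least* this order is asserted, which is incorrect (see Remark 2.7). The works [12, 14, 18] bound $\gamma(P_{sw})$ from below, with losses too large to resolve $R_{gap}$. The ergodicity results of [15] assume exact sampling at the hottest level, together with efficient local exploration. We know of no earlier comparison that improves as levels are added.

Our starting point is that the martingale decomposition along the temperature ladder makes $P_{sw}$ block tridiagonal, with $P_{sw}^{(-1)}$ as a principal submatrix. Several of the tools we then use are classical. Martingale decompositions are standard in spectral gap estimates [11], and slowly varying multipliers are the basis of IMS localization [4]. The function $\coth^2$ is the ratio of the open-circuit to the short-circuit impedance of a uniform transmission line, and related contraction estimates are known for Riccati recursions [2]. Section 5 adapts the Wronskian argument of Weyl theory [17].

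### 1.1. Motivating example: Ising models with $d=N$ temperatures

Take the zero-field Curie–Weiss model, or the zero-field Ising model on a grid, with $N$ spins. Use single-site Metropolis moves and $d=N$ equally spaced inverse temperatures in $[0,\beta]$, where $\beta>0$ is fixed. These models and this choice of $d$ are singled out in [3]. Theorem 4.1 gives the following comparison.

| Gain in | Asserted in [3] | Proved here |
|---|---|---|
| relaxation time | $\Omega(N^2)$ | $1+O(e^{-c\sqrt N})$ |
| asymptotic variance | not treated | $1+O(e^{-c\sqrt N})$ |
| log-Sobolev time | $\Omega(N^2)$ | $O(1)$ |
| $L^2$ mixing time | $\Omega(N^2/\log N)$ | $O(\log N)$ |

Intuitively, a fresh sample needs time of order $k^2$ to diffuse through $k$ levels, while the local moves at high temperature forget it in time of order $N$. Its benefit therefore reaches only about $\sqrt N$ levels.

### 1.2. Organization of the paper

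Section 2 develops the block tridiagonal structure and the upper bounds, and Section 3 constructs the matching examples. We treat Ising models in Section 4 and non-reversible parallel tempering in Section 5.

## 2. Block tridiagonal structure and upper bounds on the speedup

Inner products and norms refer to $\pi_{sw}$ unless stated otherwise. Define

$$
\mathcal L_j(f):=\kappa\langle f,(I-M_j)f\rangle,\qquad
\mathcal B_j(f):=\langle f,(I-S_j)f\rangle,\qquad
\mathcal E:=\sum_{j=1}^d\mathcal L_j+\sum_{j=2}^d\mathcal B_j .
$$

Then $\mathcal E=2(d-1)\mathcal D_{P_{sw}}$. The restriction of $\mathcal E$ to functions of $x^{(-1)}$ is $2(d-1)$ times the Dirichlet form of $P_{sw}^{(-1)}$.

### 2.1. The martingale decomposition along the ladder

**Definition 2.1** (Level components). Let $E_0:=I$, and let $E_j$ integrate out $x^1,\dots,x^j$ with respect to $\pi_1\otimes\dots\otimes\pi_j$. Let $V_j$ be the range of $E_{j-1}-E_j$, and write $f_j:=(E_{j-1}-E_j)f$.

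Thus $V_j$ consists of the functions of $x^j,\dots,x^d$ that have mean zero in $x^j$. The centered functions form the orthogonal sum $V_1\oplus\dots\oplus V_d$, and $f$ does not depend on $x^1$ exactly when $f_1=0$.

For $j\ge2$, let $\omega_j$ be the stationary acceptance probability of $S_j$, and set

$$
b_j:=\max\Big\{a_j,\ \frac\kappa2\,\alpha(M_j)\ln\frac1{\omega_j}\Big\}.
$$

The second term matters when swaps are rarely accepted. Outside Theorem 4.1(2) we use only $b_j\ge a_j$.

**Proposition 2.2.**

1. *(Block tridiagonal form)* There are quadratic forms $\mathcal C_j$ on $V_j$ with $\mathcal C_j(h)\ge\mathcal L_j(h)\ge a_j\|h\|^2$ such that, for every centered $f$,
$$
\mathcal E(f)=\sum_{j=1}^d\mathcal C_j(f_j)+\sum_{j=2}^d\mathcal B_j(f_{j-1}+f_j).
$$
2. *(Cost of a swap)* For $j\ge2$ and $h\in V_j$, we have $\mathcal B_j(h)\le\|h\|^2$ and $b_j\mathcal B_j(h)\le\mathcal L_j(h)$.

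*Proof.* We first prove item (1). A move that involves only coordinates above $l$ commutes with $E_l$. A $\pi_{sw}$-stationary move $T$ that involves only coordinates up to $l$ satisfies $TE_l=E_lT=E_l$. Hence each $M_i$ commutes with every $E_l$, while

$$
S_iE_l=E_lS_i\qquad\text{for }l\ne i-1 .
\tag{2.1}
$$

So $I-S_i$ preserves each $V_j$ with $j\le i-2$, preserves $V_{i-1}\oplus V_i$, and vanishes on $V_j$ for $j>i$. The identity follows with $\mathcal C_j:=\sum_i\mathcal L_i+\sum_{i\ge j+2}\mathcal B_i$. The Poincaré inequality in $x^j$ gives $\mathcal L_j(h)\ge a_j\|h\|^2$.

Next, we prove item (2). It suffices to fix $x^{j+1},\dots,x^d$ and regard $h$ as a $\pi_j$-centered function on $\mathcal X$. With $r:=\pi_{j-1}/\pi_j$, put

$$
c(x,y):=\pi_j(x)\pi_j(y)\min\{r(x),r(y)\},\qquad A(x):=\frac1{\pi_j(x)}\sum_yc(x,y).
$$

Then $0\le A\le1$ and $\pi_j(A)=\omega_j$. The kernel $c$ is positive semidefinite, since $\min\{r(x),r(y)\}=\int_0^\infty\mathbf 1_{r(x)>s}\mathbf 1_{r(y)>s}\,ds$. This is the known positivity of the independence sampler [10]. Therefore

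$$
\mathcal B_j(h)=\frac12\sum_{x,y}c(x,y)(h(x)-h(y))^2\le\pi_j(Ah^2)\le\pi_j(h^2)\le\mathcal L_j(h)/a_j .
$$

Now let $t:=\ln(1+1/\omega_j)$. By convexity, $\pi_j(e^{tA})\le1+\omega_j(e^t-1)=2$. The entropy inequality and the bound $\alpha\le\gamma/2$ [5] yield

$$
t\,\pi_j(Ah^2)\le\operatorname{Ent}_{\pi_j}(h^2)+\pi_j(h^2)\ln2\le\frac{2\,\mathcal D_{M_j}(h)}{\alpha(M_j)} .
$$

This handles the second term in $b_j$. ∎

The next lemma removes the dependence on $x^1$ without increasing the energy.

**Lemma 2.3** (A contraction of the Dirichlet form). Let $0\le\mu_j<a_j$, and define

$$
\mathcal F(f):=\mathcal E(f)-\sum_{j=1}^d\mu_j\|f_j\|^2,\qquad
c_j:=b_j\Big(1-\frac{\mu_j}{a_j}\Big),\qquad
\ell_j:=\sum_{i=2}^j\operatorname{arsinh}\sqrt{c_i},
$$

with $\ell_1=0$. For every centered $f$,

$$
\mathcal F\Big(\sum_{j=1}^d\tanh(\ell_j)f_j\Big)\le\mathcal F(f),\qquad
\mathcal F(f-f_1)\le\Big(1+\frac2{a_1-\mu_1}\Big)\mathcal F(f).
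$$

*Proof.* Put $\mathcal C_j'(h):=\mathcal C_j(h)-\mu_j\|h\|^2$. By Proposition 2.2,

$$
\mathcal F(f)=\sum_{j=1}^d\mathcal C'_j(f_j)+\sum_{j=2}^d\mathcal B_j(f_{j-1}+f_j),
$$

where $\mathcal C'_j\ge(1-\mu_j/a_j)\mathcal L_j\ge0$ on $V_j$. For $j\ge2$ this gives $\mathcal C'_j\ge c_j\mathcal B_j$ on $V_j$.

Let $\theta_j:=\tanh\ell_j$. The identity $\tanh u-\tanh u'=\sinh(u-u')/(\cosh u\cosh u')$ shows that

$$
(\theta_j-\theta_{j-1})^2=c_j(1-\theta_{j-1}^2)(1-\theta_j^2).
$$

Write $\theta_{j-1}f_{j-1}+\theta_jf_j=\theta_{j-1}(f_{j-1}+f_j)+(\theta_j-\theta_{j-1})f_j$. The triangle inequality for $\sqrt{\mathcal B_j}$, followed by Cauchy–Schwarz, gives

$$
\begin{aligned}
\mathcal B_j(\theta_{j-1}f_{j-1}+\theta_jf_j)
&\le\Big(\theta_{j-1}\sqrt{\mathcal B_j(f_{j-1}+f_j)}+\sqrt{1-\theta_{j-1}^2}\sqrt{(1-\theta_j^2)\,\mathcal C'_j(f_j)}\Big)^2\\
&\le\mathcal B_j(f_{j-1}+f_j)+(1-\theta_j^2)\,\mathcal C'_j(f_j).
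\end{aligned}
$$

Adding $\mathcal C'_j(\theta_jf_j)=\theta_j^2\mathcal C'_j(f_j)$ and summing over $j\ge2$ proves the first inequality.

For the second, $\mathcal B_2(f_1)\le2\|f_1\|^2\le2\,\mathcal C_1'(f_1)/(a_1-\mu_1)$. The same two steps give

$$
\mathcal B_2(f_2)\le\Big(1+\frac2{a_1-\mu_1}\Big)\big(\mathcal B_2(f_1+f_2)+\mathcal C'_1(f_1)\big).
$$

All other terms of $\mathcal F(f-f_1)$ and $\mathcal F(f)$ coincide. ∎

### 2.2. Comparisons of asymptotic variance and spectral gap

We use the convention $\coth0=\infty$.

**Theorem 2.4** (Upper bounds on the speedup).

1. *(Asymptotic variance)*
$$
R_{var}\le\min\Big\{1+\frac2{a_1},\ \coth^2\Big(\sum_{j=2}^d\operatorname{arsinh}\sqrt{b_j}\Big)\Big\}.
$$
2. *(Spectral gap)* If $m\ge1$ and $\lambda<\min_{j\le m}a_j$, then
$$
R_{gap}\le\min\Big\{1+\frac2{a_1-\lambda},\ \coth^2\Big(\sum_{j=2}^m\operatorname{arsinh}\sqrt{b_j(1-\lambda/a_j)}\Big)\Big\}.
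$$
3. *(Spectral gap, with no condition on $\lambda$)* $R_{gap}\le1+(3+a_d)/a_1$.

*Remark 2.5* (Refreshing several levels). If the $k<d$ hottest coordinates are all left out, the two $\coth^2$ bounds hold with the sums starting at $j=k+1$. To see this, replace $c_2,\dots,c_k$ by zero in Lemma 2.3.

*Proof.* We first prove item (1). For $\varphi\in V_d$,

$$
v(P_{sw},\varphi)=4(d-1)\sup_f\frac{\langle\varphi,f_d\rangle^2}{\mathcal E(f)},
$$

where $f$ is centered and nonzero. The same formula gives $v(P_{sw}^{(-1)},\varphi)$ under the constraint $f_1=0$. Apply Lemma 2.3 with all $\mu_j=0$. The functions $f-f_1$ and $\coth(\ell_d)\sum_j\tanh(\ell_j)f_j$ satisfy the constraint and have the same $V_d$-component as $f$. Their energies are at most $(1+2/a_1)\mathcal E(f)$ and $\coth^2(\ell_d)\mathcal E(f)$ respectively.

Next, we prove item (2). Choose a centered $f\ne0$ with $\mathcal E(f)=\lambda\|f\|^2$, and write $f_>:=\sum_{j>m}f_j$. Then $f_>\ne0$, since otherwise $\mathcal E(f)\ge\sum_{j\le m}a_j\|f_j\|^2>\lambda\|f\|^2$.

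Take $\mu_j=\lambda\mathbf 1_{j\le m}$, so that $\mathcal F(f)=\lambda\|f_>\|^2$. The proof of Lemma 2.3 remains valid if $c_j$ is replaced by zero for $j>m$. Let $K\ge1$ be either of the claimed bounds, assumed finite. As in item (1), we obtain a centered $g$ with $g_1=0$, $g_>=f_>$ and $\mathcal F(g)\le K\mathcal F(f)$. Hence

$$
\mathcal E(g)\le K\lambda\|g_>\|^2+\lambda\sum_{j\le m}\|g_j\|^2\le K\lambda\|g\|^2 .
$$

Finally, we prove item (3). Let $\bar\lambda:=2(d-1)\gamma(P_{sw}^{(-1)})$. Testing with a second eigenfunction of $M_d$, which lies in $V_d$, gives $\bar\lambda\le a_d+1$ by Proposition 2.2(2). So for centered $f$,

$$
\bar\lambda\|f\|^2\le(1+a_d)\|f_1\|^2+\mathcal E(f-f_1)\le\Big(\frac{1+a_d}{a_1}+1+\frac2{a_1}\Big)\mathcal E(f).\qquad∎
$$

**Corollary 2.6.** We have $R_{var}\le\coth^2(\frac13\sum_{j=1}^d\sqrt{a_j})$. If $\lambda<\min_{j\le m}a_j$, then $R_{gap}\le\coth^2(\frac13\sum_{j=1}^m\sqrt{a_j-\lambda})$.

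*Proof.* Note that $1+2/a=\coth^2(\operatorname{arsinh}\sqrt{a/2})$, that $a_j\le2$, and that $\operatorname{arsinh}s\ge0.81s$ on $[0,\sqrt2]$. Now apply Theorem 2.4 with $b_j\ge a_j$, and use $0.81\max\{s/\sqrt2,t\}\ge(s+t)/3$ for $s,t\ge0$. ∎

*Remark 2.7* (The speedup asserted in [3]). Consider the Metropolis setting with $P_0$ the simple random walk on $\{0,1\}^N$. Then $\gamma(M_1)=2/N$. A single bit with mean $p$ under $\pi_d$ has Dirichlet form at most $\min\{p,1-p\}/N$, so $\gamma(M_d)\le2/N$. Theorem 2.4(3) therefore gives

$$
R_{gap}\le2+3N .
$$

In contrast, [3, Corollary 3.4] implies $R_{gap}\ge\frac32(d+\frac1{d-1})(N+1)\ge\frac92(N+1)$. That inequality thus fails for every energy function and every ladder. The value $\gamma(P_0)=2/(N+1)$ used in [3] corresponds to a walk with holding probability $1/(N+1)$. For that walk our bound is $5+3N$, and the conclusion is the same.

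The discrepancy arises because [8, Theorems 1 and 4] bound $\gamma(P_{sw})$ and $\alpha(P_{sw})$ from below, whereas [3] uses them as bounds from above. The experiment in [3, Section 3.3] is consistent with our results, since $\sigma$ is very small there.

### 2.3. Comparison of log-Sobolev constants

**Proposition 2.8.** Let $1\le m\le d$ and $\alpha_*:=\min_{j\le m}\alpha(M_j)$. Then

$$
R_{LS}\le1+\frac4{\alpha_*\ln|\mathcal X|}+\frac5{a_1+\dots+a_m}.
$$

*Proof.* Let $\bar\alpha:=2(d-1)\alpha(P_{sw}^{(-1)})$. Testing with the indicator of a least likely state gives $\bar\alpha\le2/\ln|\mathcal X|$.

It suffices to consider $f\ge0$. For $1\le l\le\min\{m,d-1\}$, set $g^{(l)}:=(E_lf^2)^{1/2}$. The chain rule for entropy, tensorization over the first $l$ coordinates, and $\kappa\ge1/2$ give

$$
\bar\alpha\operatorname{Ent}(f^2)\le\mathcal E(g^{(l)})+\frac{\bar\alpha}{\kappa\alpha_*}\sum_{j\le l}\mathcal L_j(f)
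\le\mathcal E(g^{(l)})+\frac{4\,\mathcal E(f)}{\alpha_*\ln|\mathcal X|}.
\tag{2.2}
$$

Moves that involve only coordinates up to $l$ contribute nothing to $\mathcal E(g^{(l)})$. A move that involves only coordinates above $l$ contributes no more for $g^{(l)}$ than for $f$, by the reverse triangle inequality in $\ell^2(\pi_1\otimes\dots\otimes\pi_l)$. It remains to bound $\mathcal B_{l+1}(g^{(l)})$, which we do in two ways.

First, take $l=1$ and $g=g^{(1)}$. Since $0\le E_1f\le g$,

$$
E_1(f-g)^2=2g(g-E_1f)\le2\big(g^2-(E_1f)^2\big).
$$

Thus $\mathcal B_2(f-g)\le2\|f-g\|^2\le4\mathcal L_1(f)/a_1$. As in Lemma 2.3, we get $\mathcal B_2(g)\le(1+4/a_1)(\mathcal B_2(f)+\mathcal L_1(f))$, and so $\mathcal E(g)\le(1+4/a_1)\mathcal E(f)$.

Second, if $m\ge2$, choose $2\le j\le m$ with $\mathcal L_j(f)/a_j\le\mathcal E(f)/(a_2+\dots+a_m)$, and take $g=g^{(j-1)}$. As $g=g_j+E_jg$, Proposition 2.2 yields

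$$
\mathcal B_j(g)=\mathcal B_j(g_j)\le\mathcal L_j(g)/a_j\le\mathcal L_j(f)/a_j .
$$

So $\mathcal E(g)\le(1+1/(a_2+\dots+a_m))\mathcal E(f)$.

Insert the better choice in (2.2), and use $\min\{4/s,1/t\}\le5/(s+t)$. ∎

## 3. Examples that match the upper bounds

This section shows that the constant in front of the sums in Theorem 2.4 cannot be increased. An energy function with three values suffices.

**Theorem 3.1** (Lower bounds on the largest speedup). Let $1\ge\gamma_1>\dots>\gamma_d>0$ and $s_j:=\sqrt{\kappa\gamma_j}$.

1. *(Asymptotic variance)* There is a sequence of examples in the Metropolis setting with $\gamma(M_j)\to\gamma_j$ for all $j$ and
$$
\liminf R_{var}\ge\coth^2(s_1+\dots+s_d).
$$
2. *(Spectral gap)* There is a sequence of examples in the Metropolis setting with $\gamma(M_j)\to\gamma_j$ for $j<d$, $\gamma(M_d)\to0$, $\lambda\to0$ and
$$
\liminf R_{gap}\ge\coth^2(s_1+\dots+s_{d-1}).
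$$

*Remark 3.2.* Along the sequence in item (2), Theorem 2.4 applies with $m=d-1$ and gives $\limsup R_{gap}\le\coth^2(\sum_{j=2}^{d-1}\operatorname{arsinh}s_j)$. Since $\operatorname{arsinh}s\ge s-s^3/6$, in both items the arguments of the upper and lower bounds differ by at most $s_1+\sum_js_j^3/6$.

*Proof.* We first construct the examples. For $n\ge2$, let $\mathcal X$ consist of a trap $\mathsf T$, a wall $\mathsf W$ and an outside $\mathsf O$. These classes have sizes $1$, $n$, $n^2$ and energies $-1$, $1$, $0$ respectively. Put $\rho:=1-\gamma_1/n$. For $t\in\mathsf T$, $w\in\mathsf W$ and $o,o'\in\mathsf O$, the nonzero entries of the symmetric stochastic matrix $P_0$ are given by

$$
P_0(t,t)=1-\gamma_1,\quad P_0(t,w)=\frac{\gamma_1}n,\quad
P_0(w,o)=\frac\rho{n^2},\quad P_0(o,o')=\frac{1-\rho/n}{n^2}.
$$

Take $\beta_j:=\frac12\ln(\gamma_1/\gamma_j)$, and let $n\to\infty$.

The functions of the class label form an invariant subspace of $M_j$. On its orthogonal complement, $M_j$ is multiplication by the rejection probability, which is $0$ on $\mathsf W$ and at most $1/n$ on $\mathsf O$. The transition matrix of the labels tends to a triangular matrix with diagonal $(1-\gamma_j,0,1)$. Hence $\gamma(M_j)\to\gamma_j$.

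Likewise, the functions of the labels are invariant under $P_{sw}$ and under $P_{sw}^{(-1)}$. On their orthogonal complement, the local moves alone give

$$
\mathcal E(f)\ge\kappa(1-1/n)\|f\|^2 .
\tag{3.1}
$$

For either chain $P$, the generator $2(d-1)(P-I)$ of the labels converges. In the limit, a label $\mathsf T$ at level $j$ becomes $\mathsf W$ at rate $s_j^2$, a label $\mathsf W$ becomes $\mathsf O$ at rate $\kappa$, and neighboring labels are swapped at their Metropolis rates. In the projection, the fresh first label is always $\mathsf O$. Both limits are absorbed, from every state, in the configuration with all labels $\mathsf O$.

Suppose that one label is $\mathsf T$ and all others are $\mathsf O$. In the limit, the position of $\mathsf T$ is a walk that jumps from $j$ to $j+1$ at rate $1$, jumps from $j+1$ to $j$ at rate $s_{j+1}/s_j$, and is killed at $j$ at rate $s_j^2$. In the projection it is also killed on reaching level $1$. Let $\tau$ and $\bar\tau$ be the expected total times that these two walks spend at $d$ when started there.

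We now prove item (1). Let $\varphi:=\mathbf 1_{x^d\in\mathsf T}-\pi_d(\mathsf T)$. Let $u$ solve $2(d-1)(I-P_{sw})u=\varphi$ and vanish when all labels are $\mathsf O$. With that label configuration deleted, the generator tends to an invertible matrix. Also $\pi_j(\mathsf O)\to1$ for all $j$. Therefore $u$ tends to the expected time that the limit chain spends in $\{x^d\in\mathsf T\}$, and

$$
\frac{v(P_{sw},\varphi)}{4(d-1)\pi_d(\mathsf T)}=\mathbb E_{\pi_{sw}}[u\mid x^d\in\mathsf T]-\mathbb E_{\pi_{sw}}[u]\longrightarrow\tau .
$$

The same argument gives $\bar\tau$ for the projection. Hence $\liminf R_{var}\ge\tau/\bar\tau$.

To estimate this ratio, let $h_j$ be the expected time spent at $d$ by the walk started at $j$. It solves

$$
(h_j-h_{j+1})\mathbf 1_{j<d}+\frac{s_j}{s_{j-1}}(h_j-h_{j-1})\mathbf 1_{j>1}+s_j^2h_j=\mathbf 1_{j=d}.
\tag{3.2}
$$

For the projection, the equation at $j=1$ is replaced by $h_1=0$. Put $h_{d+1}:=h_d+1$ and $i_j:=(h_{j+1}-h_j)/s_j$ for $1\le j\le d$. Put $i_0:=0$ for the original chain and $i_0:=i_1$ for the projection. In both cases,

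$$
\binom{h_{j+1}}{i_j}=G_j\binom{h_j}{i_{j-1}},\qquad
G_j:=\begin{pmatrix}1+s_j^2&s_j\\ s_j&1\end{pmatrix}.
$$

The initial vectors are proportional to $(1,0)$ and $(0,1)$ respectively, and $i_d=1/s_d$. With $G:=G_d\cdots G_1$, we obtain

$$
s_d(\tau+1)=G_{11}/G_{21},\qquad s_d(\bar\tau+1)=G_{12}/G_{22}.
$$

Each $G_j$ is positive definite with determinant $1$ and trace $2+s_j^2\le2\cosh s_j$, so $\|G_j\|\le e^{s_j}$. Writing $s:=\sum_js_j$, we have $\det G=1$ and $\|G\|\le e^s$. The trace of $G$ is at most the sum of its singular values, which is at most $2\cosh s$. Thus $G_{11}G_{22}\le\cosh^2s$, and

$$
\frac{\tau+1}{\bar\tau+1}=\frac{G_{11}G_{22}}{G_{11}G_{22}-1}\ge\coth^2s .
$$

In particular $\tau>\bar\tau$, so

$$
\tau/\bar\tau\ge\coth^2s .
\tag{3.3}
$$

Next, we prove item (2). Each limit generator is block triangular, with blocks indexed by the numbers of labels $\mathsf T$ and $\mathsf W$. The absorbing state contributes the eigenvalue $0$, and the block with one $\mathsf T$ and no $\mathsf W$ is the killed walk. A state in any other block has a label $\mathsf W$, or a label $\mathsf T$ at a level below $d$, so it leaves its block at rate at least $s_{d-1}^2$. By Gershgorin's theorem, those blocks have decay rates at least $s_{d-1}^2$.

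Let $\nu$ and $\bar\nu$ be the smallest decay rates of the two killed walks. The walks are reversible, so their Green matrices are diagonally similar to positive definite matrices. The largest eigenvalue of such a matrix lies between any diagonal entry and the trace. As the expected time at level $j$ is at most $s_j^{-2}$,

$$
\tau\le1/\nu\le\tau+\sum_{j<d}s_j^{-2},\qquad
\bar\tau\le1/\bar\nu\le\bar\tau+\sum_{j<d}s_j^{-2}.
$$

Now let $\gamma_d\to0$ with the other $\gamma_j$ fixed. Then $\tau>\bar\tau\ge(s_d^2+s_d/s_{d-1})^{-1}\to\infty$. Hence $\nu,\bar\nu\to0$ and $\bar\nu/\nu=(1+o(1))\tau/\bar\tau$. For each sufficiently small $\gamma_d$, continuity of eigenvalues and (3.1) give $\lambda\to\nu$ and $R_{gap}\to\bar\nu/\nu$ as $n\to\infty$. By (3.3), a diagonal sequence has the required properties. ∎

## 4. Applications to Ising models

Let $\mathcal X=\{-1,+1\}^N$ and $\mathcal H(x)=-\sum_{u<w}J_{uw}x_ux_w$, where $J$ is symmetric with zero diagonal and $\max_u\sum_w|J_{uw}|\le1$. We work in the Metropolis setting with $P_0$ the simple random walk and $\beta_j=\beta(j-1)/(d-1)$, where $\beta>0$. Some statements need one or both of the following conditions.

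- **(F)** $J_{uw}\ge0$ for all $u,w$, and $\sum_{u,w}J_{uw}\ge N/2$.
- **(G)** $|J_{uw}|=1/\Delta$ on the edges of a graph whose degrees lie between $1$ and $\Delta$, and $J_{uw}=0$ otherwise.

The Curie–Weiss model, $J_{uw}=1/N$ with $N\ge2$, satisfies (F). The ferromagnetic Ising model on a $k$-dimensional grid of side at least two satisfies (F) and (G) with $\Delta=2k$.

Let $T_{mix}(P)$ be the worst-case $L^2$ mixing time of the continuized chain at threshold $1/e$.

**Theorem 4.1** (Speedup for Ising models). There are positive constants $c,C,d_0$ depending only on $\beta$, and $c'$ depending only on $\beta$ and $\Delta$, such that the following hold.

1. *(Exponentially small gain on long ladders)* $R_{var}\le\coth^2(cd/\sqrt N)$. Under (F), the same bound holds for $R_{gap}$.
2. *(Bounded gain on graphs of bounded degree)* Under (G) and for $d\ge d_0$, $R_{var}\le\coth^2(c'(1+d/\sqrt N))$. If (F) also holds, the same bound holds for $R_{gap}$.
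3. *(Log-Sobolev and mixing times)* $R_{LS}\le C(1+N/d)$, and
$$
T_{mix}(P_{sw})\le C(1+N/d)\ln(dN)\,T_{mix}(P_{sw}^{(-1)}).
$$

*Remark 4.2* (Sharpness of the variance bound in item (1)). Take $J=0$ and $\varphi(x)=x^d_1$. The solution of $2(d-1)(I-P)u=\varphi$ is $u=\sum_jh_jx^j_1$, where $h$ solves (3.2) with $s_j^2\equiv2\kappa/N$, for either chain $P$. By (3.3), $R_{var}\ge\coth^2(d\sqrt{2/N})$.

*Proof.* Only the high-temperature part of the ladder is used. Put $\beta_*:=\tanh(\beta)/20$, and let $m$ be the number of levels with $\beta_j\le\beta_*$. Then $m\ge d\beta_*/(2\beta)$.

We begin with two estimates for $j\le m$. Under the random-scan heat-bath dynamics at $\beta_j$, flipping spin $w$ changes the conditional law of spin $u$ by at most $\beta_j|J_{uw}|$ in total variation. Path coupling therefore contracts the Hamming distance by the factor $1-(1-\beta_j)/N$, so the gap is at least $(1-\beta_j)/N$ [9, Theorems 13.1 and 14.6]. For a flip that changes the energy by $z$, where $|z|\le2$, the Metropolis probability is $1+e^{-\beta_j|z|}\ge2(1-\beta_j)$ times the heat-bath probability. Hence

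$$
a_j\ge\frac{2\kappa}N(1-2\beta_*)\ge\frac{0.9}N .
\tag{4.1}
$$

Next, by [7, Proposition 1.1], the heat-bath dynamics of a zero-field Ising model whose couplings have absolute row sums at most $1/2$ has log-Sobolev constant at least $c_0/N$, with $c_0>0$ universal. The same comparison gives

$$
\alpha(M_j)\ge c_0/N .
\tag{4.2}
$$

We now prove item (1). The variance bound follows from (4.1) and Corollary 2.6. Under (F), test with $f=\sum_{j,u}x^j_u$. Swaps preserve $f$ and a spin flip changes it by $2$, so $\mathcal E(f)\le2\kappa d$. By Griffiths' inequalities, spin correlations are nondecreasing in nonnegative couplings [6, Chapter 3]. Deleting all couplings but one and using the concavity of $\tanh$, we get, for $u\ne w$,

$$
\pi_j(x_ux_w)\ge\tanh(\beta_jJ_{uw})\ge\frac{j-1}{d-1}J_{uw}\tanh\beta .
$$

Summing gives $\operatorname{Var}(f)\ge dN(1+5\beta_*)$, and so $\lambda\le(2\kappa/N)(1-4\beta_*)$. Together with (4.1),

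$$
1-\lambda/a_j\ge2\beta_*\qquad(j\le m).
\tag{4.3}
$$

Corollary 2.6 now gives the bound on $R_{gap}$.

Next, we prove item (2). We first show that the energy has variance of order at least $N$ at every inverse temperature in $[0,\beta_*]$. At these temperatures each spin has conditional variance at least $1/2$ given the others. Choose an independent set $\mathcal I$ of at least $N/(\Delta+1)$ vertices, and let $\xi_u:=\sum_wJ_{uw}x_w$. Conditioning on the spins outside $\mathcal I$ gives $\operatorname{Var}(\mathcal H)\ge\frac12\sum_{u\in\mathcal I}\mathbb E\,\xi_u^2$. Conditioning on all spins but one neighbor of $u$ gives $\mathbb E\,\xi_u^2\ge1/(2\Delta^2)$. So the log-partition function $\psi$ satisfies

$$
\psi''=\operatorname{Var}(\mathcal H)\ge c_\Delta N\quad\text{on }[0,\beta_*],\qquad c_\Delta:=\frac1{4\Delta^2(\Delta+1)} .
$$

Let $\delta:=\beta/(d-1)$. Bounding a minimum by a geometric mean, we have for $2\le j\le m$,

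$$
\omega_j\le\Big(\sum_x\sqrt{\pi_{j-1}(x)\pi_j(x)}\Big)^2
=e^{2\psi(\beta_j-\delta/2)-\psi(\beta_{j-1})-\psi(\beta_j)}\le e^{-c_\Delta N\delta^2/4}.
$$

With (4.2), this yields $b_j\ge c_0c_\Delta\delta^2/16$. If $d\ge d_0:=1+\beta/\beta_*$, then $\delta\le\beta_*$ and $(m-1)\delta\ge\beta_*/2$. Hence

$$
\sum_{j=2}^m\operatorname{arsinh}\sqrt{2\beta_*b_j}
$$

is at least a positive constant depending only on $\beta$ and $\Delta$. By Theorem 2.4, and by (4.3) in the case of $R_{gap}$, the speedup is at most $\coth^2$ of this constant. Combining this with item (1) proves the claim.

Finally, we prove item (3). The bound on $R_{LS}$ follows from Proposition 2.8, (4.1) and (4.2). For reversible chains, [5] gives $T_{mix}(P)\ge1/(2\alpha(P))$ and, when the least stationary probability $\pi_{\min}$ is at most $1/e$,

$$
T_{mix}(P)\le\frac{4+\ln\ln(1/\pi_{\min})}{\alpha(P)} .
$$

Apply the lower bound to $P_{sw}^{(-1)}$ and the upper bound to $P_{sw}$, for which $\ln(1/\pi_{\min})\le dN(\beta+\ln2)$. ∎

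We do not know whether the logarithm in item (3) is needed.

## 5. Applications to non-reversible parallel tempering

Exact sampling at the hottest level is also recommended for the non-reversible algorithm that alternates even and odd swaps [13, 15, 16]. The decomposition of Section 2 limits its effect there as well.

Let $K_j$ be $\pi_j$-stationary, and suppose that its norm on the centered functions in $\ell^2(\pi_j)$ is at most $e^{-\eta_j}$, where $\eta_j>0$. Define

$$
K:=\otimes_{j=1}^dK_j,\qquad
U:=\prod_{j\equiv d\ (\mathrm{mod}\ 2)}S_j,\qquad
U':=\prod_{j\not\equiv d\ (\mathrm{mod}\ 2)}S_j,\qquad Q:=KUKU',
$$

where the products run over $2\le j\le d$. In this section we use the discrete-time asymptotic variance $\operatorname{var}(Q,\varphi):=\|\varphi\|^2+2\sum_{n\ge1}\langle\varphi,Q^n\varphi\rangle$.

**Theorem 5.1** (Effect of projection on the even–odd scheme). Let $\eta:=\sum_{j=2}^d\eta_j$. For every nonzero centered function $\varphi$ of $x^d$,

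$$
\tanh^2\eta\le\frac{\operatorname{var}(Q,\varphi)}{\operatorname{var}(Q^{(-1)},\varphi)}\le\coth^2\eta .
$$

*Remark 5.2* (The decay rate is optimal). Suppose that all $\pi_j$ are equal, and that $K_j$ holds with probability $e^{-\eta_j}$ and otherwise resamples. Then all swaps are accepted. The state at level $d$ returns there every $d$ steps of $Q$, having met each $K_j$ twice. The ratio is therefore $\coth(\eta_1+\eta)$. As $\eta_1$ may be arbitrarily small, the order $e^{-2\eta}$ of the deviation from one cannot be improved for large $\eta$. We do not know whether the square is needed.

*Proof.* Each $V_j$ is invariant under $K$, and $K$ has norm at most $e^{-\eta_j}$ on it. The projection $E_1$ commutes with $K$, and with whichever of $U,U'$ does not contain $S_2$. Hence $Q^{(-1)}$ agrees with $(E_1K)U(E_1K)U'$ on functions of $x^{(-1)}$. Taking adjoints and using $U'\varphi=\varphi$, we get

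$$
\operatorname{var}(Q^{(-1)},\varphi)=\operatorname{var}(\tilde Q,\varphi),\qquad
\tilde Q:=\tilde KU\tilde KU',\quad\tilde K:=E_1K^* .
$$

Below, a tilde marks the quantity built from $\tilde K$ in place of $K$.

Let $u:=(I-Q)^{-1}\varphi$. In the computation of $Qu$, the layer $U'$ has input $u$, and the layer $U$ has input $KU'u$. The *layer of $j$* is $U$ if $j\equiv d\pmod2$, and $U'$ otherwise. Let $p_j$ and $q_j$ be the $V_j$-components of the input and output of the layer of $j$, and let $z_j$ be the $V_j$-component of the output of the other layer. Since $Qu=u-\varphi$ and $\varphi\in V_d$,

$$
p_j=Kz_j\ \ (1\le j\le d),\qquad z_d=u_d,\qquad Kq_d=u_d-\varphi .
$$

By (2.1), the layer of $1$ maps $p_1$ to $q_1$, and for $j<d$ the layer of $j+1$ maps

$$
Kq_j+p_{j+1}\longmapsto z_j+q_{j+1}.
\tag{5.1}
$$

We first use that the layers are contractions. Put $\Phi_j:=\|p_j\|^2-\|q_j\|^2$ and $\Sigma_j:=\|p_j\|^2+\|q_j\|^2$ for $j\le d$, and

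$$
\Phi_{d+1}:=\|u_d\|^2-\|u_d-\varphi\|^2=\|u\|^2-\|Qu\|^2=\operatorname{var}(Q,\varphi)>0 .
$$

Then $\Phi_1\ge0$, and for $1\le j\le d$,

$$
\Phi_{j+1}\ge\|z_j\|^2-\|Kq_j\|^2\ge e^{2\eta_j}\|p_j\|^2-e^{-2\eta_j}\|q_j\|^2
=\cosh(2\eta_j)\Phi_j+\sinh(2\eta_j)\Sigma_j .
\tag{5.2}
$$

In particular every $\Phi_j$ is nonnegative. The same statements hold with tildes.

Next, we use that the layers are self-adjoint. For $j\ge2$ we have $\tilde K=K^*$ on $V_j$, so

$$
w_j:=\langle q_j,\tilde p_j\rangle-\langle p_j,\tilde q_j\rangle=\langle Kq_j,\tilde z_j\rangle-\langle z_j,\tilde K\tilde q_j\rangle .
$$

By (5.1), the right-hand side equals $w_{j+1}$ when $j<d$. When $j=d$ it equals $\langle\varphi,u-\tilde u\rangle$. Hence all $w_j$ are equal to

$$
w:=\tfrac12(\Phi_{d+1}-\tilde\Phi_{d+1}).
$$

Moreover, for $j\ge2$,

$$
\Sigma_j\tilde\Sigma_j-\Phi_j\tilde\Phi_j=2\|p_j\|^2\|\tilde q_j\|^2+2\|q_j\|^2\|\tilde p_j\|^2\ge w^2 .
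$$

Let $r_j:=(\Phi_j\tilde\Phi_j)^{1/2}$. By (5.2) and Cauchy–Schwarz,

$$
r_{j+1}\ge\cosh(2\eta_j)\,r_j+\sinh(2\eta_j)\sqrt{r_j^2+w^2}\qquad(2\le j\le d).
$$

Starting from $r_2\ge0$, the addition formula for $\sinh$ gives $r_{d+1}\ge|w|\sinh2\eta$. So the ratio $R:=\Phi_{d+1}/\tilde\Phi_{d+1}$ satisfies

$$
|R^{1/2}-R^{-1/2}|\le\frac2{\sinh2\eta}=\coth\eta-\tanh\eta,
$$

which is equivalent to the claim. ∎

## References

[1] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[2] P. Bougerol, Kalman filtering with random coefficients and contractions, *SIAM J. Control Optim.* 31 (1993).

[3] M. C. H. Choi, Y. Wang and G. Wolfer, Geometry and factorization of multivariate Markov chains with applications to MCMC acceleration and approximate inference, arXiv:2404.12589.

[4] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

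[5] P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* 6 (1996).

[6] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*, Cambridge University Press, 2017.

[7] F. Götze, H. Sambale and A. Sinulis, Higher order concentration for functions of weakly dependent random variables, *Electron. J. Probab.* 24 (2019). Numbering as in the February 2018 version of arXiv:1801.06348.

[8] M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda, Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains, *Ann. Appl. Probab.* 14 (2004).

[9] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

[10] J. S. Liu, Metropolized independent sampling with comparisons to rejection sampling and importance sampling, *Stat. Comput.* 6 (1996).

[11] S. L. Lu and H.-T. Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, *Comm. Math. Phys.* 156 (1993).

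[12] N. Madras and Z. Zheng, On the swapping algorithm, *Random Structures Algorithms* 22 (2003).

[13] T. Okabe, M. Kawata, Y. Okamoto and M. Mikami, Replica-exchange Monte Carlo method for the isobaric–isothermal ensemble, *Chem. Phys. Lett.* 335 (2001).

[14] P. Rudzis, Spectral gap bounds for parallel tempering derived from the partition function, arXiv:2612.04551.

[15] N. Surjanovic, S. Syed, A. Bouchard-Côté and T. Campbell, Uniform ergodicity of parallel tempering with efficient local exploration, arXiv:2405.11384.

[16] S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet, Non-reversible parallel tempering: a scalable highly parallel MCMC scheme, *J. R. Stat. Soc. Ser. B* 84 (2022).

[17] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, American Mathematical Society, 2000.

[18] D. B. Woodard, S. C. Schmidler and M. Huber, Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions, *Ann. Appl. Probab.* 19 (2009).
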